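# BACK TO THE CORNER: WHICH MULTI-NORM STEPS ARE MUON WITH NOISE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiNormStep (MN-step) replaces the sign by a smooth link $h$, applied either to coordinates or to singular values. On coordinates, noise can do the same job, since every bounded link is the mean of signSGD on a suitably perturbed input. We ask whether this survives the lift to the spectrum, and answer completely for square matrices. If $h$ is a *scale mixture of arctangents*, an explicit noise brings the mean Muon update within Frobenius distance $6$ of the matrix MN-step, for every width $n$ and every input. For any other link, every input-independent noise leaves an error of order $\sqrt n$, the size of the update itself. The sigmoid map of MN-step is on the positive side: on average it is Muon with randomly scaled matrix Cauchy noise, and its best possible error is $\Theta(1)$ for all $n\ge2$. Its weights $w_p=1/p$ lie on the boundary, as no bounded link with $w_p=o(1/p)$ can be reproduced. We also show that the noise must be heavy-tailed, and we classify the reproducible links for very wide matrices, where the boundary moves to $w_p\asymp p^{-3/2}$.

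## 1 INTRODUCTION

Muon (Jordan et al., 2024) maps a momentum matrix $M=U\Sigma V^\top$ to its polar factor $\operatorname{msgn}(M)$, a corner of the spectral ball. MN-step (Anonymous, 2027) moves inside that ball. Nonnegative weights define a Young function $\phi(s)=\sum_{p\ge2}w_ps^p$ and a link $h=(\phi')^{-1}$. The *vector face* applies $h$ to coordinates, and the *matrix face* is $Uh(\Sigma/\lambda)V^\top$. The weights $1/p$ give the sigmoid map $x/(1+x)$, and the weights $1/p!$ give the log map $\log(1+x)$.

Averaging corners is another way into a ball. If $\xi$ is symmetric and $|\xi|$ has distribution function $h$, then

$$\mathbb E\operatorname{sign}(m+\xi)=\operatorname{sign}(m)\,h(|m|).\tag{1}$$

In the mean, then, a bounded vector face is signSGD with noise. Since both faces come from one potential, it is natural to ask: **for which weight profiles is the matrix face Muon with noise?**

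Formula (1) does not lift directly. The noise does not know the singular vectors of $M$, so it rotates them, and the mean response along one singular direction generally depends on all the other singular values. A matrix face allows no such dependence. We determine exactly when it can be removed. Table 1 gives the answer along a family that passes through the sigmoid map.

Table 1: Links that noise can reproduce, where $h_\alpha(x)=1-(1+x)^{-\alpha}$. In the matrix columns, "yes" means error $o(\sqrt n)$. The log map is $\lim_{\alpha\to0}h_\alpha/\alpha$.

| link | weights $w_p$ | coordinates | wide, $n/d\to0$ | square |
|---|---|---|---|---|
| $h_\alpha$, $\alpha<1$ | $\asymp p^{1/\alpha-2}$ | yes | yes | yes |
| **sigmoid** $h_1$ | $1/p$ | yes | yes | **yes** |
| $h_\alpha$, $1<\alpha\le2$ | $\asymp p^{1/\alpha-2}$ | yes | yes | no |
| $h_\alpha$, $\alpha>2$ | $\asymp p^{1/\alpha-2}$ | yes | no | no |
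| clipped log | $1/p!$ and a box | yes | no | no |

**Contributions.**

- **A classification with a gap.** On square matrices, the best error for a link is either at most $6$ at every width or of order $\sqrt n$. The first case holds exactly for scale mixtures of arctangents. The lower bound assumes nothing about the law of the noise (§3.2).
- **The noise behind the sigmoid map.** We give this noise explicitly, prove that its constant error has optimal order, and show that heavy tails are unavoidable (§3.3).
- **Thresholds in the weights.** We also classify the links for very wide matrices (§3.4). The two classifications give the critical decay rates $p^{-1}$ and $p^{-3/2}$ (§4).

## 2 Related Work

**Perturbation and regularization.** Smoothing signSGD by noise, as in (1), is standard (e.g., Chen et al., 2020). Perturbing a linear maximizer amounts to regularizing it (Abernethy et al., 2014), and the converse can fail on the simplex (Hofbauer & Sandholm, 2002). The closest work on the spectral ball is Jiang et al. (2026). They compare a Gaussian smoothing of the nuclear norm with a deterministic one whose link is $x/\sqrt{x^2+t^2}$, also the link of SoftMuon (Feoktistov et al., 2026). Their comparison concerns regret bounds. Ours concerns equality of the update maps, over all links and all noise laws.

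**Muon under noise.** For isotropic Gaussian noise and a small signal, the mean Muon update is a multiple of the gradient to first order (Xie, 2026; Chen et al., 2026). Paquette et al. (2026) analyze minibatch noise in high-dimensional least squares. Jacobs & Burkholz (2026) use the scalar identity (1) along individual modes, including for Cauchy noise. These works start from a noise model and derive its effect. We solve the inverse problem, at all signal sizes.

**Cauchy noise in random matrix theory.** Averaging a Hermitian resolvent over Cauchy disorder shifts its spectral parameter (Lloyd, 1969). The same holds for free convolution with a Cauchy law (Bercovici & Voiculescu, 1993; Biane, 1998), and the ratio of two free circular elements has half-Cauchy singular values (Haagerup & Schultz, 2007). These facts suggested our noise. They concern Hermitian matrices or limits, whereas we need an estimate that is uniform over all real matrices. We obtain it from expected Gaussian projections, using the surrogate of Dereziński et al. (2020). Their stable-rank hypothesis can fail here, so we prove a separate bound by invariance of Haar measure, a technique used by Pastur & Vasilchuk (2000). Our converse uses the determinant reduction for low-rank perturbations (Benaych-Georges & Nadakuditi, 2012).

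## 3 Method: Averaging the Spectral Corner

### 3.1 Preliminaries and motivation

**Links and errors.** Matrices are real and $n\times d$, with $n\le d$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $f(0)=0$ write $f[M]=Uf(\Sigma)V^\top$. The map $\operatorname{msgn}$ corresponds to $f=\mathbf 1_{x>0}$.

A *link* is a continuous nondecreasing $h:[0,\infty)\to[0,1]$ with $h(0)=0$ and $h(\infty)=1$. We set $\lambda=1$, since a general $\lambda$ only rescales the noise. The best error is

$$\mathcal E_{n,d}(h)=\inf_Z\,\sup_M\,\big\|\mathbb E\operatorname{msgn}(M+Z)-h[M]\big\|_F,$$

where $Z$ ranges over all random matrices. Always $\mathcal E_{n,d}(h)\le\sqrt n$, and (1) gives $\mathcal E_{1,1}(h)=0$.

**Two classes of links.** Put

$$r_y(x)=\frac{x}{x^2+y^2},\qquad a_t(x)=\frac2\pi\int_t^\infty r_y(x)\,dy=\frac2\pi\arctan\frac xt,\qquad b_t(x)=\frac{x}{\sqrt{x^2+t^2}},$$

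so that $a_0[M]=\operatorname{msgn}(M)$. With $T$ ranging over random variables in $(0,\infty)$, define

$$\mathcal C=\{\mathbb E\,a_T\},\qquad \mathcal W=\{\mathbb E\,b_T\}.$$

**Matrix Cauchy noise.** Throughout, $C=B^{-1}A$, where $A,B$ are $n\times n$ standard Gaussian matrices, independent of each other and of everything else.

### 3.2 The square face: a dichotomy

**Theorem 1 (Dimension-free error, or error of full order).** *Let $h$ be a link.*

*(i) Suppose $h=\mathbb E\,a_T\in\mathcal C$. For every $n$ and every $n\times n$ matrix $M=U\Sigma V^\top$, ordered so that $\sigma_1\le\dots\le\sigma_n$,*

$$\mathbb E\operatorname{msgn}(M+TC)=U\operatorname{diag}(\hat h_i)V^\top,\qquad |\hat h_i-h(\sigma_i)|\le\min\{1,16/i\}.$$

*In particular,*

$$\boxed{\ \big\|\mathbb E\operatorname{msgn}(M+TC)-h[M]\big\|_F\le6.\ }\tag{2}$$

*With $\bar\sigma^2=\|M\|_F^2/n$, the error in spectral norm is at most $\mathbb E\min\{1,\tfrac{32}{n}(1+\bar\sigma^2/T^2)\}$.*

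*(ii) Suppose $h\notin\mathcal C$. There are $c,K,n_0>0$ such that for all $n\ge n_0$ and every random $n\times n$ matrix $Z$,*

$$\sup_{\|M\|\le K}\big\|\mathbb E\operatorname{msgn}(M+Z)-h[M]\big\|_F\ge c\sqrt n .$$

**Why arctangents.** Adding $tC$ turns $r_y$ into $r_{y+t}$ on average, up to a bounded error. Integrating over $y$ turns $a_0$ into $a_t$, which gives (i). For (ii), we use Cauchy matrices as *inputs*. A matrix face treats a singular value in the same way whatever the rest of the spectrum is. On a very large Cauchy background, any noise acts through a single random scale, and so its link must be a mixture of the $a_t$. The proofs are in App. A.1 and A.2.

### 3.3 The sigmoid map and its noise

If $\mathbb P(T\le t)=t^2/(1+t^2)$, then

$$\mathbb E\,a_T(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+y^2}\,\frac{y^2}{1+y^2}\,dy=\frac{x}{1+x}.\tag{3}$$

**Theorem 2 (The sigmoid face).** *Let $h(x)=x/(1+x)$ and let $T$ be as in (3). The noise $TC$ satisfies (2), and its spectral error is $O((1+\bar\sigma^2)\log n/n)$. There is an absolute constant $c_0>0$ such that*

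$$c_0\le\mathcal E_{n,n}(h)\le6\qquad\text{for all }n\ge2.$$

So exact equality fails as soon as $n=2$, yet the total error never grows with the width.

**Could a milder noise work?** Say that random $n\times n$ matrices $Z_n$, along a sequence of sizes $n\to\infty$, *realize* $h$ if, for some $K_n\to\infty$,

$$\varepsilon_n:=n^{-1/2}\sup_{\|M\|\le K_n}\big\|\mathbb E\operatorname{msgn}(M+Z_n)-h[M]\big\|_F\longrightarrow0.\tag{4}$$

**Theorem 3 (Rigidity of the noise).** *Suppose $Z_n$ realize a link $h$.*

*(i) Then $\mathbb E\|Z_n\|_*/n\to\infty$. Moreover, the $Z_n$ cannot be standard Gaussian matrices multiplied by random scalars.*

*(ii) If the empirical singular-value law of $Z_n$ converges weakly in probability to a deterministic law, then for some $t_0>0$ that law has density $2t_0/(\pi(t_0^2+s^2))$, and $h=a_{t_0}$.*

The link in (ii) is itself an MN-step, because its inverse $t_0\tan(\pi s/2)$ has nonnegative Taylor coefficients. Theorems 2 and 3 are proved in App. A.3.

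### 3.4 The rectangular face

**Theorem 4 (Wide matrices).** *Let $h$ be a link.*

*(i) If $h\in\mathcal W$, then $\mathcal E_{n,d}(h)\le3\sqrt n\,(n/d)^{1/4}$.*

*(ii) If $h\notin\mathcal W$ and $\theta<1$, there are $c,d_0>0$ such that $\mathcal E_{n,d}(h)\ge c\sqrt n$ whenever $d\ge d_0$ and $n\le\theta d$.*

Thus $\mathcal W$ is exactly the reproducible class when $n/d\to0$. The proof is in App. A.4.

**Padding covers every shape.** For $h\in\mathcal C$, append $d-n$ zero rows to $M$, perturb and orthogonalize the resulting square matrix, and discard the added rows. Zero singular values contribute no error (App. A.1), and the others have index $i>d-n$. By Theorem 1, the mean is within $16/(d-n+1)$ of $h[M]$ in spectral norm, for every $M$.

**Remark 1 (Scope).** All statements concern the mean of one exact polar step. A single draw is still a corner, so the two optimizers have different fluctuations. For a fixed aspect ratio in $(0,1)$ without padding, we prove that $h\in\mathcal W$ is necessary, but we do not determine the exact class.

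## 4 Which Weights Leave the Corner

The link $h_\alpha(x)=1-(1+x)^{-\alpha}$ has inverse $(1-s)^{-1/\alpha}-1$. It is therefore the MN-step with weights

$$w_p=\frac{\Gamma(p-1+1/\alpha)}{\Gamma(1/\alpha)\,p!}\asymp p^{1/\alpha-2}.$$

**Corollary 1 (Critical weights).** *We have $\mathcal C\subset\mathcal W$, and*

$$h_\alpha\in\mathcal C\iff\alpha\le1,\qquad h_\alpha\in\mathcal W\iff\alpha\le2.$$

*No link generated by weights $w_p=o(p^{-1})$ lies in $\mathcal C$, and none generated by weights $w_p=o(p^{-3/2})$ lies in $\mathcal W$.*

The proof is in App. A.5.

**The two MN maps are the two endpoints.** On square matrices the reproducible range is $0<\alpha\le1$. The sigmoid map is its upper end. The log map is its rescaled lower end, since

$$0\le\log(1+x)-h_\alpha(x)/\alpha\le\tfrac\alpha2\log^2(1+x).$$

Take the noise for $h_\alpha$ with $\alpha=n^{-1/4}$, and multiply the learning rate by $1/\alpha$. By (2), this reproduces the log face with Frobenius error at most $n^{1/4}\big(6+\frac12\log^2(1+\|M\|)\big)$.

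**Clipping changes the answer.** Every member of $\mathcal W$ stays strictly below $1$. The clipped log link $\min\{1,\log(1+x)\}$, used on coordinates in the 4B run of Anonymous (2027), is therefore in neither class.

## 5 Conclusion

Noise reproduces the vector face of every bounded MN-step. It reproduces the square matrix face precisely for scale mixtures of arctangents, and then with an error independent of the width. The sigmoid map belongs to this class, with weights at the critical rate $1/p$. Intermediate aspect ratios remain open, as does the question of how closely real gradient noise resembles the noise found here.

## AI use statement

This paper, including its proofs, was written by an AI model. It has not been independently checked and reports no experiments.

## A PROOFS

### A.1 Sufficiency: Cauchy noise shifts the resolvent

Let $G$ be an $n\times2n$ standard Gaussian matrix. Let $D=\operatorname{diag}(d_1,\dots,d_{2n})$, where $0<d_i\le1$ and $d_{n+i}=1/d_i$ for $i\le n$. Set

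$$P=D^{1/2}G^\top(GDG^\top)^{-1}GD^{1/2},\qquad \ell_j=\mathbb EP_{jj},\qquad p_j=\frac{d_j}{1+d_j}.$$

**Lemma 1 (Paired leverage scores).** *For $i\le n$ we have $\ell_i=1-\ell_{n+i}\le\frac12$. Moreover,*

$$\sum_{i\le n}|\ell_i-p_i|\le5,\qquad |\ell_i-p_i|\le\frac8{N_i},\quad\text{where } N_i=\sum_{k\le n}\min\{1,d_k/d_i\}.$$

*Proof.* Write $Q=I-P$, $q_j=1-p_j$, $\Pi=\operatorname{diag}(p_j)$ and $\bar\Pi=I-\Pi$. The matrix $P$ projects onto $D^{1/2}\mathcal V$, where $\mathcal V$ is a uniform $n$-dimensional subspace of $\mathbb R^{2n}$. Hence $Q$ projects onto $D^{-1/2}\mathcal V^\perp$. Since $\mathcal V^\perp$ is also uniform, $1-\ell_i=\ell_{n+i}$.

*Step 1: an invariant flow.* Let $X=p_jq_ke_je_k^\top-p_kq_je_ke_j^\top$. The matrix $D^{-1/2}XD^{1/2}$ is antisymmetric, so $e^{sX}$ preserves the law of $D^{1/2}\mathcal V$. Let $\partial_{jk}$ be the derivative along this flow. Then $\mathbb E\,\partial_{jk}F(P)=0$ for every smooth $F$ on the Grassmannian, and $\partial_{jk}P=QXP+PX^\top Q$. In particular,

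$$\partial_{jk}P_{jk}=p_jq_kQ_{jj}P_{kk}-p_kq_jP_{jj}Q_{kk}+(p_k-p_j)P_{jk}^2.\tag{5}$$

Because $\sum_kp_k=\operatorname{tr}P=n$, we may define $Y=\sum_kq_kP_{kk}=\sum_kp_kQ_{kk}$. Summing (5) over $k\le2n$ gives

$$\sum_k\partial_{jk}P_{jk}=Y(p_j-P_{jj})+c_j,\qquad c_j:=\sum_k(p_k-p_j)P_{jk}^2\in[-p_jP_{jj},\,P_{jj}].$$

The $P_{kk}$ lie in $[0,1]$ and sum to $n$, so $Y$ is at least the sum of the $n$ smallest $q_k$. Also $q_i\ge\frac12$ for $i\le n$. Hence

$$Y\ge S:=\sum_{i\le n}p_i>0,\qquad Y\ge\tfrac12\sum_{i\le n}P_{ii}.\tag{6}$$

*Step 2: divide by $Y$.* From $\partial_{jk}Y=-2\operatorname{tr}(P\Pi QX)$ we get

$$\gamma_j:=\sum_kP_{jk}\,\partial_{jk}Y=2q_j(P\Pi Q\Pi P)_{jj}-2p_j(P\bar\Pi P\Pi Q)_{jj}.$$

We have $0\preceq P\Pi Q\Pi P=P\bar\Pi Q\bar\Pi P\preceq P\bar\Pi P\preceq YP$, so the first term lies in $[0,2q_jYP_{jj}]$. Since $\|P\Pi Q\|=\|P(\Pi-\frac12I)Q\|\le\frac12$, the second term has magnitude at most $p_jY$. The identity $\sum_k\mathbb E\,\partial_{jk}(P_{jk}/Y)=0$ now yields

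$$|\ell_j-p_j|=\Big|\mathbb E\Big[\frac{c_j}Y-\frac{\gamma_j}{Y^2}\Big]\Big|\le\mathbb E\,\frac{2P_{jj}+p_j}{Y}.\tag{7}$$

Summing over $j\le n$ and using (6) gives the bound $4+1=5$.

*Step 3: compare coordinates.* The entry $P_{jj}$ increases with $d_j$ and decreases with every other $d_k$. Exchanging two weights therefore shows that $d_k\ge d_j$ implies $\ell_k\ge\ell_j$. In particular $\ell_i\le\frac12$ for $i\le n$. Taking expectations in (5),

$$p_jq_k\ell_k-p_kq_j\ell_j=(p_j-p_k)\,\mathbb E[P_{jj}P_{kk}+P_{jk}^2],$$

so $d_k\le d_j$ implies $\ell_k\ge(d_k/d_j)\ell_j$. Thus $\ell_k\ge\min\{1,d_k/d_i\}\ell_i$, and the same inequality holds with $p$ in place of $\ell$. Summing over $k\le n$ gives $N_i\ell_i\le S+5$ and $N_ip_i\le S$. Together with (6) and (7),

$$N_i|\ell_i-p_i|\le\min\{S+5,\ 3+10/S\}\le8.\qquad\square$$

**Lemma 2 (Resolvent shift).** *For every square $M$ and all $y,t>0$,*

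$$\big\|\mathbb E\,r_y[M+tC]-r_{y+t}[M]\big\|_*\le\frac{10}{y+t}.$$

*Proof.* By scaling, take $t=1$. The law of $C$ is invariant under left and right orthogonal multiplication, so take $M=\Sigma$. Conjugating by diagonal sign matrices shows that $\mathbb E\,r_y[\Sigma+C]$ is diagonal. The gradient of $\frac12\log\det(y^2I+XX^\top)$ is the bounded map $r_y[X]$. So the diagonal entries are $\partial L/\partial\sigma_i$, where

$$L=\tfrac12\mathbb E\log\det\big(y^2I+(\Sigma+C)(\Sigma+C)^\top\big).$$

Multiply the matrix inside by $B$ on the left and $B^\top$ on the right, which changes $L$ by a finite constant. In terms of the columns $A_i,B_i$, the result is

$$\sum_i\,[A_i\ B_i]\begin{pmatrix}1&\sigma_i\\ \sigma_i&\sigma_i^2+y^2\end{pmatrix}[A_i\ B_i]^\top .$$

The $i$-th middle block has eigenvalues $yd_i$ and $y/d_i$, where $d_i\le1$ solves

$$d_i+1/d_i=(1+\sigma_i^2+y^2)/y.\tag{8}$$

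Rotating each Gaussian pair gives $L=\text{const}+\frac12\mathbb E\log\det(GDG^\top)$. Therefore $\partial L/\partial\log d_i=\frac12(\ell_i-\ell_{n+i})=\ell_i-\frac12$. For $\sigma_i>0$, differentiating (8) gives

$$\frac{\partial L}{\partial\sigma_i}=(1-2\ell_i)\,\tau_i(y),\qquad \tau_i(y):=\frac{\sigma_i}{y(1/d_i-d_i)}=\frac{\sigma_i}{\sqrt{(\sigma_i^2+(1+y)^2)(\sigma_i^2+(1-y)^2)}}.$$

On the other hand, $(1-2p_i)\tau_i(y)=\sigma_i/\big(y(d_i+1/d_i+2)\big)=r_{y+1}(\sigma_i)$. Hence

$$\big(\mathbb E\,r_y[\Sigma+C]\big)_{ii}-r_{y+1}(\sigma_i)=2(p_i-\ell_i)\,\tau_i(y).\tag{9}$$

If $\sigma_i=0$, both terms on the left vanish by symmetry. The claim follows from Lemma 1 and $\tau_i(y)\le1/(1+y)$. $\square$

*Proof of Theorem 1(i).* First take $T=1$. By the AM–GM inequality,

$$\int_0^\infty\tau_i(y)\,dy\le\frac12\int_{-\infty}^\infty\frac{\sigma_i\,dy}{\sigma_i^2+(1+y)^2}=\frac\pi2 .$$

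Integrating (9) against $\frac2\pi dy$ gives $|\hat h_i-a_1(\sigma_i)|\le16/\inf_yN_i$. Also $0\le\hat h_i\le1$, because $\ell_i\le\frac12$ and polar factors have norm at most $1$.

By (8), $d_k\ge d_i$ for $k\le i$, so $N_i\ge i$. Since $1/d\le d+1/d\le2/d$ for $d\le1$, (8) also gives $d_k/d_i\ge1/(2(1+\sigma_k^2))$. By Jensen's inequality, $N_i\ge n/(2(1+\bar\sigma^2))$.

Rescaling and averaging over $T$ proves the bound on each $\hat h_i$ and the spectral bound. Finally $\sum_i\min\{1,16/i\}^2\le32$, which gives (2). $\square$

### A.2 Necessity: probing an arbitrary noise

Fix $x>0$. Let $U_0,V_0$ be independent uniform $n\times k$ matrices with orthonormal columns, independent of everything else, and put $W=U_0V_0^\top$. For an $n\times n$ matrix $X$ define

$$R_f(X)=\frac1k\,\mathbb E_W\int_0^x\langle f[X+sW],W\rangle\,ds,\qquad g_X(y)=\frac1n\sum_i\frac{y}{y^2+\sigma_i(X)^2}.$$

Note that $R_f$ is linear in $f$ and that $R_f(0)=\int_0^xf$.

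**Lemma 3 (Low-rank probes).** *For $n\ge2$ and $y>0$, uniformly in $X$ and $X'$:*

*(a) $|R_{r_y}(X)|\le2\log(1+x^2/y^2)$;*

*(b) $R_{r_y}(X)=\frac12\log(1+x^2g_X(y)^2)+O_{x,y}(\sqrt{k/n})$;*

*(c) $R_{r_y}(X)-R_{r_y}(X')=O_{x,y}(\operatorname{rank}(X-X')/k)$.*

*Proof.* Put

$$\mathcal H_X=\begin{pmatrix}yI&X\\-X^\top&yI\end{pmatrix},\quad J=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix},\quad \mathcal U=\operatorname{diag}(U_0,V_0),\quad \Gamma_X=\mathcal U^\top\mathcal H_X^{-1}\mathcal U.$$

Then $\|\mathcal H_X^{-1}\|\le1/y$ and $\mathbb E\Gamma_X=g_X(y)I$. Also $\det\mathcal H_X=\det(y^2I+XX^\top)$ and $\mathcal H_{X+xW}=\mathcal H_X+x\,\mathcal UJ\mathcal U^\top$. The determinant and resolvent identities give

$$R_{r_y}(X)=\frac1{2k}\mathbb E\log\det(I+xJ\Gamma_X),\qquad (I+xJ\Gamma_X)^{-1}=I-xJ\Gamma_{X+xW}.$$

With $u=x/y$, both $I+xJ\Gamma_X$ and its inverse therefore have norm at most $1+u$.

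For (a) with $u\ge\frac12$, this gives $|R_{r_y}|\le\log(1+u)\le2\log(1+u^2)$. For $u<\frac12$, expand the log-determinant in traces. The linear term has mean zero, so $|R_{r_y}|\le\sum_{m\ge2}u^m/m\le u^2\le2\log(1+u^2)$.

For (b) and (c), use the following consequence of $\log|\det(I+N)|\le\|N\|_*$:

$$\big|\log|\det F|-\log|\det F'|\big|\le\max\{\|F^{-1}\|,\|F'^{-1}\|\}\,\|F-F'\|_* .$$

Each entry of $\Gamma_X$ is a quadratic or bilinear form, of norm at most $1/y$, in uniform unit vectors that are equal, orthogonal or independent. Its variance is at most $2/(ny^2)$. Hence $\mathbb E\|\Gamma_X-g_X(y)I\|_*\le4k\sqrt{k/n}/y$. Since $\det(I+xgJ)=(1+x^2g^2)^k$, (b) follows. For (c), $\Gamma_X-\Gamma_{X'}$ has norm at most $2/y$ and rank at most $2\operatorname{rank}(X-X')$. $\square$

*Proof of Theorem 1(ii).* Suppose the conclusion fails. Taking $c=1/j$ and $K=n_0=j$ for $j=1,2,\dots$ produces a sequence satisfying (4). We show that (4) forces $h\in\mathcal C$.

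The empirical singular-value law $\mu_n$ of $Z_n$ is a random element of the compact space of probability measures on $[0,\infty]$. Pass to a subsequence along which it converges in law to a random measure $\mu$, and set

$$g(y)=\int\frac{y}{y^2+s^2}\,\mu(ds)\in[0,1/y].$$

Choose $k\to\infty$ with $k/n\to0$, slowly enough that $\varepsilon_n^2+1/\log K_n=o(k/n)$. By Lemma 3(a,b) and dominated convergence, for every $t\ge0$,

$$\mathbb ER_{a_t}(Z_n)\longrightarrow\frac1\pi\,\mathbb E\int_t^\infty\log\big(1+x^2g(y)^2\big)dy=\frac1\pi\int\log\Big(1+\frac{x^2}{\omega^2}\Big)\rho_t(d\omega).\tag{10}$$

Here $\rho_t$ is the measure on $(0,\infty)$ given by $\rho_t(E)=\mathbb E\operatorname{Leb}\{y>t:1/g(y)\in E\}$. By (4), uniformly over $\|X\|\le K_n-x$,

$$|\mathbb ER_{a_0}(X+Z_n)-R_h(X)|\le x\,\varepsilon_n\sqrt{n/k}\longrightarrow0.\tag{11}$$

*Step 1: zero background.* At $X=0$, (10) and (11) give $\int_0^xh=\frac1\pi\int\log(1+x^2/\omega^2)\rho_0(d\omega)$ for every $x>0$. In particular $\int(1+\omega^2)^{-1}d\rho_0<\infty$, so we may differentiate:

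$$h(x)=\frac2\pi\int r_\omega(x)\,\rho_0(d\omega).\tag{12}$$

Thus $R_h=\frac2\pi\int R_{r_\omega}\rho_0(d\omega)$. The bound in Lemma 3(a) is integrable against both $\rho_0$ and Lebesgue measure.

*Step 2: Cauchy background.* Fix $t>0$. Let $X_n$ be $tC$ with its singular values above $K_n/2$ set to zero. A Gaussian Gram determinant is a product of chi-squared variables, and $\mathbb E\log\chi_i^2=\log i+O(1)$. So

$$\mathbb E\log\det(I+CC^\top)=\sum_{i\le n}\big(\mathbb E\log\chi^2_{n+i}-\mathbb E\log\chi^2_i\big)=\log\binom{2n}{n}+O(n)=O(n).$$

Consequently $\mathbb E\operatorname{rank}(X_n-tC)=O_t(n/\log K_n)=o(k)$. Apply (11) at $X_n$, and then replace $X_n$ by $tC$ using Lemma 3(a,c) and dominated convergence. This gives

$$\mathbb ER_{a_0}(tC+Z_n)-\mathbb ER_h(tC)\longrightarrow0.$$

By (2), the first term is $\mathbb ER_{a_t}(Z_n)+O(x/\sqrt k)$, whose limit is (10). By Lemma 2, $\mathbb ER_{r_\omega}(tC)=\int_0^xr_{\omega+t}+O(x/(kt))$. Dominated convergence in the second term then gives, for all $x>0$,

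$$\int\log\Big(1+\frac{x^2}{\omega^2}\Big)\rho_t(d\omega)=\int\log\Big(1+\frac{x^2}{(\omega+t)^2}\Big)\rho_0(d\omega).$$

Differentiating in $x^2$ produces two equal Stieltjes transforms. By their uniqueness,

$$\rho_t\text{ is the translate of }\rho_0\text{ by }t.\tag{13}$$

Let $H(y)=1/g(y)-y\in[0,\infty]$, and set $r_\infty=a_\infty=0$. Translating back and using (12),

$$h(x)=\frac2\pi\,\mathbb E\int_0^\infty r_{y+H(y+t)}(x)\,dy\qquad\text{for every }t>0.\tag{14}$$

*Step 3: enlarge the background.* We have

$$H(y)=\int\frac{s^2}{y^2+s^2}\,\mu(ds)\Big/\int\frac{y}{y^2+s^2}\,\mu(ds).\tag{15}$$

Fix $\kappa>1$. As $y$ ranges over $[t,\kappa t]$, the numerator changes by a factor of at most $\kappa^2$ and the denominator by a factor of at most $\kappa$. So for $y\le(\kappa-1)t$, the integrand in (14) is within a factor $\kappa^6$ of $r_{y+H(t)}(x)$. For larger $y$, both are at most $x/y^2$. Therefore

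$$|h(x)-\mathbb E\,a_{H(t)}(x)|\le\kappa^6-1+\frac{x}{(\kappa-1)t}.$$

Let $t\to\infty$ along a sequence on which $H(t)$ converges in law to some $T\in[0,\infty]$, and then let $\kappa\downarrow1$. We obtain $h(x)=\mathbb E\,a_T(x)$ for all $x>0$. Since $h(0+)=0$ and $h(\infty)=1$, we have $0<T<\infty$ almost surely. Hence $h\in\mathcal C$. $\square$

### A.3 Rigidity of the noise and sharpness for the sigmoid map

*Proof of Theorem 3.* Take any subsequential limit $\mu$, with $H$ and $T$ as above.

(i) On the event $\int s\,d\mu<\infty$, multiply the numerator and denominator of (15) by $y$. Since $ys^2/(y^2+s^2)\le s/2$, dominated convergence gives $H(y)\to0$. On the event $\mu=\delta_\infty$, we have $H\equiv\infty$. As $0<T<\infty$ almost surely, both events are null.

The map $\mu\mapsto\int s\,d\mu$ is lower semicontinuous, so $\mathbb E\|Z_n\|_*/n\to\infty$. For a randomly scaled Gaussian matrix, $\mu$ would be a dilated quarter-circle law, $\delta_0$ or $\delta_\infty$. All three are excluded.

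(ii) If $\mu$ is deterministic, then $T=t_0$ is constant and $h=a_{t_0}$. By (12) and uniqueness, $\rho_0$ is Lebesgue measure on $(t_0,\infty)$. By (13), $\rho_0-\rho_t$ is Lebesgue measure on $(t_0,t_0+t)$. Taking first moments gives $\int_0^tdy/g(y)=t_0t+t^2/2$, so $g(y)=1/(y+t_0)$. This is the transform of the stated density, and it determines $\mu$. $\square$

For the remaining lower bounds, define the potentials

$$\Phi_Z(M)=\mathbb E\big[\|M+Z\|_*-\|Z\|_*\big],\qquad \Psi_h(M)=\sum_i\int_0^{\sigma_i(M)}h .$$

Call $Z$ *$\varepsilon$-accurate* if $\Phi_Z-\Psi_h$ is $\varepsilon$-Lipschitz in Frobenius norm. Since $\operatorname{msgn}$ is a subgradient of the nuclear norm, integration along segments shows that a noise with error at most $\varepsilon$ at every $M$ is $\varepsilon$-accurate. Multiplying $Z$ on both sides by independent uniform orthogonal matrices preserves this property.

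**Lemma 4 (Passing to a submatrix).** *If $Z$ is $\varepsilon$-accurate, so is the matrix $Z'$ obtained by deleting its first $j<n$ rows and first $j$ columns.*

*Proof.* The subdifferential of the nuclear norm at $E=\operatorname{diag}(I_j,0)$ is $\{\operatorname{diag}(I_j,N):\|N\|\le1\}$ (Watson, 1992). In block notation, it follows that $\|LE+X\|_*-jL\to\operatorname{tr}X_{11}+\|X_{22}\|_*$ as $L\to\infty$. By bounded convergence,

$$\Phi_Z(\operatorname{diag}(LI_j,M))-\Phi_Z(LE)\longrightarrow\Phi_{Z'}(M).$$

The corresponding difference for $\Psi_h$ equals $\Psi_h(M)$, and the Lipschitz bound passes to the limit. $\square$

*Proof of Theorem 2.* The Frobenius bound follows from (2) and (3). Since $\mathbb P(T^{-2}>v)=1/(1+v)$, we have $\mathbb E\min\{1,u/T^2\}=u\log(1+1/u)$. Taking $u=32(1+\bar\sigma^2)/n$ in Theorem 1(i) bounds the spectral error by $32/n+u\log(1+1/u)$, as required.

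For the lower bound, suppose some $Z$ is $(1/L)$-accurate, with $L\ge1$. We show that $L$ is bounded by an absolute constant. By Lemma 4, we may assume that $Z$ is $2\times2$ and orthogonally invariant on both sides. Put $S=\|Z\|_*$, $\xi=Z_{22}$ and $m=\mathbb E[S;\,S\le L]$.

*Step 1: one entry.* By Lemma 4 again, $|\mathbb P(|\xi|>x)-1/(1+x)|\le1/L$ for all $x>0$. Given the singular values $s_1,s_2$ of $Z$, the variable $\xi$ has the law of $s_1u_1v_1+s_2u_2v_2$, with $u,v$ independent and uniform on the unit circle. Conditionally, therefore,

$$\mathbb E|\xi|\le4S/\pi^2,\qquad \mathbb E\xi^2\ge S^2/8,\qquad |\xi|\le S.$$

The last two facts show that, when $S>0$, we have $|\xi|>S/4$ with conditional probability at least $1/16$. Hence $\mathbb P(S>x)\le16\,\mathbb P(|\xi|>x/4)\le128/x$ for $x\le L$. It follows that $\mathbb E[S^2;\,S\le L]\le256L$ and

$$\log(1+L)-1\le\mathbb E\min\{|\xi|,L\}\le4m/\pi^2+128.\tag{16}$$

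*Step 2: a multiple of the identity.* Let $\Delta=2L+S-\|LI+Z\|_*\ge0$. Since $\Psi_h(LI)=2L-2\log(1+L)$, accuracy gives $\mathbb E\Delta\le2\log(1+L)+2$. Also

$$\|LI+Z\|_*\le\sqrt2\,\|LI+Z\|_F\le2L+\operatorname{tr}Z+S^2/(2L).$$

By symmetry $\mathbb E[\operatorname{tr}Z;\,S\le L]=0$, so $\mathbb E\Delta\ge\mathbb E[\Delta;\,S\le L]\ge m-128$. Thus $m\le2\log(1+L)+130$. Substituting in (16) gives

$$(1-8/\pi^2)\log(1+L)\le200 .$$

Since $8<\pi^2$, this bounds $L$. $\square$

### A.4 Wide matrices

**Lemma 5 (Nearly orthogonal row spaces).** *Let $O$ be a uniform $n\times d$ matrix with orthonormal rows. For every $n\times d$ matrix $X$ and every $s\ge0$,*

$$\big|\mathbb E\|X+sO\|_*-\operatorname{tr}(XX^\top+s^2I)^{1/2}\big|\le2sn\sqrt{n/d}.$$

*Proof.* Let $\Pi$ project onto the row space of $X$, and put $O'=O(I-\Pi)$. Then $\mathbb E\|O\Pi\|_F^2\le n^2/d$, so replacing $O$ by $O'$ costs at most $sn\sqrt{n/d}$. Since $XO'^\top=0$,

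$$\|X+sO'\|_*=\big\|[X,\ s(O'O'^\top)^{1/2}]\big\|_* .$$

This differs from $\|[X,\ sI]\|_*=\operatorname{tr}(XX^\top+s^2I)^{1/2}$ by at most $s\operatorname{tr}(I-O'O'^\top)=s\|O\Pi\|_F^2$. Taking expectations completes the proof. $\square$

*Proof of Theorem 4.* (i) The convex function $f(M)=\mathbb E\|M+tO\|_*$ has subgradient $\mathbb E\operatorname{msgn}(M+tO)$. By Lemma 5, it is uniformly within $\delta=2tn\sqrt{n/d}$ of $f_0(M)=\operatorname{tr}(MM^\top+t^2I)^{1/2}$. Concavity of the trace of the square root gives

$$f_0(M+N)\le f_0(M)+\langle b_t[M],N\rangle+\|N\|_F^2/(2t).$$

So $E=\mathbb E\operatorname{msgn}(M+tO)-b_t[M]$ satisfies $\langle E,N\rangle\le\|N\|_F^2/(2t)+2\delta$ for all $N$. Choosing $N=tE$ gives $\|E\|_F^2\le8n\sqrt{n/d}$. Now average over $t=T$.

(ii) Suppose the conclusion fails. Then there are $\varepsilon$-accurate noises along a sequence with $d\to\infty$, $n\le\theta d$ and $\varepsilon=o(\sqrt n)$. Choose $k=\lceil\delta n\rceil$, with $\delta\downarrow0$ slowly enough that $\varepsilon=o(\sqrt k)$. Lemma 4 gives an $\varepsilon$-accurate noise $Z'$ of shape $k\times d'$, where $d'=d-n+k$ and $k/d'\to0$.

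Let $T'$ be a uniformly chosen singular value of $Z'$. Average the accuracy bound over $M=xO$, and apply Lemma 5 conditionally on $Z'$:

$$\Big|\mathbb E\big[\sqrt{x^2+T'^2}-T'\big]-\int_0^xh\Big|\le x\big(\varepsilon/\sqrt k+2\sqrt{k/d'}\big)\longrightarrow0.$$

Along a subsequence, $T'$ converges in law to some $T\in[0,\infty]$. Then $\int_0^xh=\int_0^x\mathbb E\,b_T$ for all $x$, where $b_\infty=0$. Differentiating and using $h(0+)=0$ and $h(\infty)=1$ gives $h\in\mathcal W$, a contradiction. $\square$

### A.5 The critical weights

*Proof of Corollary 1.* *Step 1: membership.* The substitution $v=\sqrt{1-u^2}$ shows that

$$a_1(x)=\frac2\pi\int_0^1b_{1/u}(x)\,\frac{du}{\sqrt{1-u^2}}.$$

The mixing measure has mass one, so $\mathcal C\subset\mathcal W$. By (3), $h_1\in\mathcal C$. Next, differentiate

$$\int_0^\infty\frac{ds}{2\sqrt{x^2+s}\,(v+s)^{3/2}}=\frac1{\sqrt v\,(x+\sqrt v)}$$

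with respect to $v$ at $v=1$. This gives $h_2(x)=\int_0^\infty b_{\sqrt s}(x)\,\frac32(1+s)^{-5/2}ds$, so $h_2\in\mathcal W$.

Let $\zeta_\alpha$ be a gamma variable of shape $\alpha$, so that $1-h_\alpha(x)=\mathbb Ee^{-x\zeta_\alpha}$. For $\alpha<\alpha'$, $\zeta_\alpha$ has the law of $\beta\zeta_{\alpha'}$, with an independent $\beta\sim\mathrm{Beta}(\alpha,\alpha'-\alpha)$. Hence $h_\alpha(x)=\mathbb E\,h_{\alpha'}(\beta x)$. Both classes are closed under scale mixtures, which proves membership in the stated ranges.

*Step 2: exclusion.* By Fatou's lemma,

$$h\in\mathcal C\ \Rightarrow\ \liminf_{x\to\infty}x\,(1-h(x))>0,\qquad h\in\mathcal W\ \Rightarrow\ \liminf_{x\to\infty}x^2(1-h(x))>0.$$

These conditions exclude $\alpha>1$ and $\alpha>2$ respectively. For a general profile, substitute $x=\phi'(s)$, so that $1-h(x)=1-s$. If $w_p=o(p^{-1})$, then $\phi'(s)=o((1-s)^{-1})$ as $s\uparrow1$, and the first condition fails. If $w_p=o(p^{-3/2})$, then $\phi'(s)=o((1-s)^{-1/2})$, and the second fails. $\square$
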